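# The Optimal Accuracy Exponent of Private Synthetic Databases for Convex Lipschitz Losses of Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private release of queries $\varphi(f(x))$, where $f$ is $K$-smooth on $[-1,1]^d$ and $\varphi$ is convex and Lipschitz. This class contains the smooth queries, as well as the hinge and absolute losses of smooth functions. For fixed $d$ and $K$, and for $2/n\le\epsilon\le1$, we show that its optimal accuracy exponent is
$$\rho=\min\Big\{1,\ \frac Kd,\ \frac{d+3}{2d}-\frac{d-1}{2dK}\Big\}.$$
For every fixed $\eta>0$, a polynomial time $\epsilon$-differentially private mechanism outputs a synthetic database with error $O((\epsilon n)^{-\rho+\eta})$ on the whole class. Every $(\epsilon,\delta)$-differentially private mechanism with $\delta\le\epsilon/10$ has error $\Omega((\epsilon n)^{-\rho})$. For $d\ge3$ and $K\ge(d+3)/2$, this lower bound is polynomially larger than the optimal errors known for smooth queries and for ReLUs of affine functions. For data on a grid of polynomial size, the upper bound extends, up to factors polylogarithmic in $n$, to products of these queries with rectangle indicators. This answers a question of Jin, Wang, Huang, Zhong and Wang.

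## 1 Introduction

Many datasets that are valuable for machine learning describe individuals and cannot be published as they are. Differential privacy [2] limits the influence that one record can have on a release. A convenient form of release is a *synthetic database* [3], on which an analyst evaluates queries as if it were the real one. For general queries, producing such a database is computationally hard under cryptographic assumptions [4]. One therefore looks for useful classes of queries that admit efficient mechanisms.

Jin et al. [1] considered the $K$-smooth queries on $[-1,1]^d$. They gave a polynomial time $\epsilon$-differentially private mechanism with synthetic output and error $O(n^{-K/(2d+K)})$ for constant $\epsilon$. When $K$ is large this is close to $1/n$, far below the sampling error $n^{-1/2}$. Ding, He and Zhu [5] later showed that the optimal exponent under $(\epsilon,\delta)$-privacy is $\min\{1,K/d\}$.

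The paper [1] ends by asking for an efficient mechanism for a natural class that includes smooth queries together with important non-smooth ones, such as rectangles. The question matters for the kernel methods that motivate smooth queries. A kernel predictor is smooth, but its hinge loss, absolute loss and quantile loss are not. Each has a kink along a level set of the predictor.

In this paper we study all convex Lipschitz losses of $K$-smooth functions. Our main result is that, for fixed $d,K$ and $\epsilon\le 1$, the optimal error is $(\epsilon n)^{-\rho+o(1)}$, where
$$\rho=\min\Big\{1,\ \frac Kd,\ \frac{d+3}{2d}-\frac{d-1}{2dK}\Big\}. \tag{1}$$
Every exponent below $\rho$ is attained in polynomial time, with pure privacy and synthetic output, on arbitrary databases. The lower bound holds for any form of output and allows $\delta\le\epsilon/10$. For data on a grid of polynomial size, rectangles can be added at a cost polylogarithmic in $n$.

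Formula (1) shows how far the guarantee of [1] extends. The sampling error can still be beaten by a power of $n$ exactly when $K>d/2$. For $d\ge4$, however, no amount of smoothness brings the exponent close to $1$.

The closest earlier work is [6]. It determines the exponent $\min\{1,(d+3)/(2d)\}$ for ReLUs of *affine* functions under $(\epsilon,\delta)$-privacy. The exponent $(d+3)/(2d)$ also governs the approximation of zonoids [13, 14, 15]. One might expect our class to be only as hard as the harder of its smooth and affine subclasses. The term $(d-1)/(2dK)$ shows that this is false. It arises because a smooth surface can bend so as to collect errors of one sign.

Section 2 gives the definitions. Section 3 states the results, explains the mechanism and compares it with earlier work. Section 4 concludes. The proofs are in the appendix.

## 2 Preliminaries

The data universe is $\mathcal X=[-1,1]^d$. The positive integers $d$ and $K$ are constants. Two databases in $\mathcal X^n$ are neighbors if they differ in one record.

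**Definition 2.1.** A mechanism $\mathcal S$ is *$(\epsilon,\delta)$-differentially private* if $\mathbb P(\mathcal S(D)\in A)\le e^\epsilon\,\mathbb P(\mathcal S(D')\in A)+\delta$ for all neighbors $D,D'$ and all events $A$. It is *$\epsilon$-differentially private* if this holds with $\delta=0$.

A function $F$ specifies the query $q_F(D)=|D|^{-1}\sum_{x\in D}F(x)$. A synthetic database $\tilde D$ answers it by $q_F(\tilde D)$.

**Definition 2.2.** A mechanism is *$(\alpha,\beta)$-accurate* for a class of functions if, for every $D$, with probability at least $1-\beta$ it answers all the corresponding queries within $\alpha$.

Let $\|f\|_K$ be the largest supremum norm of a partial derivative of $f$ of order $0,\dots,K$. Let $C^K_1=\{f\in C^K(\mathcal X):\|f\|_K\le1\}$. Our query class is
$$\mathcal H_K=\{\varphi\circ f:\ f\in C_1^K,\ \ \varphi:[-1,1]\to\mathbb R\text{ convex and 1-Lipschitz},\ |\varphi(0)|\le1\}.$$
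It contains $f$, $|f|$ and $\max\{f,0\}$ for every $f\in C^K_1$. It also contains the regression loss $\frac12|x_d-g(x_1,\dots,x_{d-1})|$ whenever $\|g\|_K\le1$.

Throughout, $0<\epsilon\le1$ and $N:=\epsilon n\ge2$. We write $\mu(g)=\int g\,d\mu$, $\|g\|_c=\max_c|g|$ and $\operatorname{osc}_c g=\max_cg-\min_cg$. The Laplace distribution of scale $b$ is $\mathrm{Lap}(b)$. Running times count arithmetic operations, evaluations of elementary functions, and draws of uniform and Laplace variables.

## 3 Theoretical Results

### 3.1 The $\epsilon$-differentially Private Mechanism

**Theorem 3.1.** *Fix $d$, $K$ and $\eta>0$. Let $0<\epsilon\le1$, $\epsilon n\ge2$ and $0<\beta\le1/2$. For a sufficiently large constant $r$, Algorithm 1 has the following properties.*

1) *It is $\epsilon$-differentially private.*

2) *It is $(\alpha,\beta)$-accurate for $\mathcal H_K$ with $\alpha=O\big((\epsilon n)^{-\rho+\eta}\log^5(1/\beta)\big)$.*

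3) *Its running time and the size of its synthetic database are polynomial in $n$.*

*The hidden constant and the degree of the polynomial depend only on $d$, $K$ and $\eta$.*

Table 1 shows how $\rho$ depends on the smoothness. The third term of (1) is strictly the smallest exactly when $d\ge3$ and $2K^2-(d+3)K+d-1>0$. Thus the kink does not change the exponent if $d\le2$ or $K\le(d+1)/2$. It costs a power of $\epsilon n$ if $d\ge3$ and $K\ge(d+3)/2$.

**Table 1.** Exponents of $1/(\epsilon n)$ for $d=5$. Section 3.4 explains the earlier bounds.

| $K$ | Smooth queries [5] | Earlier bounds for $\mathcal H_K$ | $\rho$ |
|---|---|---|---|
| 3 | 3/5 | between 3/11 and 3/5 | 3/5 |
| 4 | 4/5 | between 4/13 and 4/5 | 7/10 |
| 5 | 1 | between 1/3 and 4/5 | 18/25 |
| 10 | 1 | between 2/5 and 4/5 | 19/25 |

We now describe the mechanism. Divide $\mathcal X$ into $O(N^d)$ bins of side at most $1/N$. Place $\lceil N\rceil$ public points in each bin, and call the set of all these points $U$. Let $u_x$ be the uniform distribution on the points in the bin of $x$. The mechanism sees the data only through
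$$\mu=\epsilon\sum_{x\in D}u_x .$$
This measure has mass $N$, and each of its atoms has mass at most $1$.

Let $\mathcal P$ be the space of polynomials of degree at most $K$. We say that $p$ *crosses* a set $c$ if $p>0$ at one point of $c$ and $p\le0$ at another. The mechanism builds a tree of subsets of $U$, called *cells*. Each cell has $O(r^d)$ children, among which its mass is spread evenly. Every $p\in\mathcal P$ crosses only $O(r^{d-1})$ of the children, and its oscillation on each child is $r$ times smaller than on the parent. The depth is $L=\lceil d^{-1}\log_rN\rceil$, and we put $s=r^{-L}$.

Let $\mathcal P_0\subset\mathcal P$ consist of the polynomials with coefficients in $s^K\mathbb Z\cap[-C,C]$, for a large constant $C=C(d,K)$. A *local query* is a triple $(c,p,p')$, where $c$ is a cell and $p,p'\in\mathcal P_0$. It represents the function
$$g=(|p|-|p'|)\mathbf 1_c .$$
There are polynomially many local queries.

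A cell in the subtree of $c$ is *cut* if $p$ or $p'$ crosses it. The topmost uncut cells of this subtree are the *pieces* of $g$. On each piece, $g$ is a polynomial. Let $t(g)$ be the number of cut leaves, and let $g^\circ$ be the restriction of $g$ to their union. We estimate $\mu(g)$ to within a polylogarithmic multiple of
$$V(g)=\Big(\sum_{\text{pieces }c'}\|g\|_{c'}^2\Big)^{1/2}+\sqrt{t(g)}\,\|g^\circ\|_\infty .$$

---

**Algorithm 1: Private Synthetic Database for Losses of Smooth Functions**

**Input:** $D\in\mathcal X^n$. **Parameters:** $\epsilon,\beta,K,r$. Put $\Lambda=\log(N/\beta)$.

1. Form $\mu$, and let $U$ be the root cell.
2. Split each cell $c$ of depth less than $L$ by a partition from the list $\Pi(c)$ of Lemma A.1. Choose it with probability proportional to $\exp(-\max_{c'}\mu(c')/(12L))$, where $c'$ runs over its parts.
3. For each cell $c$ and each of its basis polynomials $a$ from Lemma A.1, release $\mu(a\mathbf 1_c)+\mathrm{Lap}(6(L+1)\dim\mathcal P)$.
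4. For $t=1,2,4,\dots,2^{\lceil\log_2|U|\rceil}$, obtain a measure $\nu_t$ from Lemma A.2. Apply the lemma to the positive and negative parts of the functions $g^\circ/\|g^\circ\|_\infty$ with $g^\circ\ne0$ and $t/2<t(g)\le t$.
5. Estimate each $\mu(g)$ by a number $\hat g$, using step 3 on the pieces and $\nu_t(g^\circ)$ on the cut leaves.
6. By linear programming, find a probability vector $w$ on $U$ such that $|Nw(g)-\hat g|\le C_r\Lambda^5V(g)$ for all local queries. Here $C_r$ is a large constant. If there is no solution, take any $w$.
7. Round $w$ to a probability vector whose entries are multiples of $1/m$, where $m=\lceil N\rceil|U|$. Return the corresponding database of $m$ records.

---

The main step of the analysis expands $|f|$ into local queries using Taylor polynomials. The zero set of $f$ is not algebraic and may meet every child of a cell. We show that this happens only where $f$ is already very small, and that the smallness pays for the additional cells.

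### 3.2 A Matching Lower Bound

**Theorem 3.2.** *Let $0<\epsilon\le1$, $\epsilon n\ge2$ and $0\le\delta\le\epsilon/10$. If an $(\epsilon,\delta)$-differentially private mechanism is $(\alpha,1/12)$-accurate for $\mathcal H_K$, then $\alpha\ge c_{d,K}(\epsilon n)^{-\rho}$, where $c_{d,K}>0$. The mechanism need not be efficient or output a synthetic database.*

The third term of (1) is already forced by the regression losses of Section 2. To see where it comes from, place the data on a lattice of spacing $s\approx N^{-1/d}$. A $K$-smooth graph can be raised by $s$ independently over patches of width $h=s^{1/K}$. About $(h/s)^{d-1}$ lattice points lie near each patch. Privacy leaves an uncertainty of about $s(h/s)^{(d-1)/2}/N$ in the effect of raising a typical patch. The query chooses which patches to raise, so the $h^{-(d-1)}$ uncertainties add without cancellation.

### 3.3 Generalization to Rectangles

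**Theorem 3.3.** *In the setting of Theorem 3.1, suppose that the records lie in $\mathcal A^d$, where $\mathcal A\subset[-1,1]$ is public and $|\mathcal A|\le n^{O(1)}$. There is a polynomial time $\epsilon$-differentially private mechanism whose synthetic database is $(\alpha,\beta)$-accurate for*
$$\{\mathbf 1_RF:\ R\text{ an axis-aligned rectangle},\ F\in\mathcal H_K\},$$
*with $\alpha=O\big((\epsilon n)^{-\rho+\eta}\log^{2d+5}(n/\beta)\big)$.*

This class contains both the rectangle queries of [3] and the smooth queries of [1].

### 3.4 Comparison to Existing Algorithms

Functions in $\mathcal H_K$ are Lipschitz, so the mechanisms of [7, 8] give the exponent $1/d$. One can also apply a general mechanism with square-root error [9, 10, 11] to an $\alpha$-net of $\{|f|:f\in C_1^K\}$. The net has size $\exp(O(\alpha^{-d/K}))$. This gives the exponent $K/(d+2K)<1/2$ in superpolynomial time. The lower bounds of [5, 6] limit the exponent to $\min\{1,K/d,(d+3)/(2d)\}$. Theorems 3.1 and 3.2 improve both sides.

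Several of our tools come from earlier work. Trees of polynomial partitions [16] appear in range searching [17]. Partitions with few crossings were used for zonoids in [13, 14] and for private halfspace counting in [20]. The proof of Theorem 3.2 starts from a standard reconstruction argument [21, 5].

Step 4 needs an error comparable to the square root of the mass that a query touches. Under approximate privacy this is provided by PREM [12], which [6] also uses. The pure version of PREM has an additive error that is too large here. Lemma A.2 combines private multiplicative weights [9], the retirement of parts of the domain from [12], and Zou's rare perturbation of the input [11]. We adapt the last technique to a curvature bound that depends on the slope.

## 4 Conclusion

For fixed dimension and smoothness, we have determined the optimal accuracy exponent for convex Lipschitz losses of smooth functions. Requiring pure privacy, synthetic output and polynomial time does not change it.

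Two questions remain. Our bounds differ by a factor $(\epsilon n)^\eta$, and we do not know whether it can be made polylogarithmic. Also, the degree of our running time is large and grows as $\eta$ decreases, so a practical mechanism would need further ideas.

## A Proofs of the Theorems

### A.1 Proof of the Main Theorem

Call a randomized algorithm on measures *$\gamma$-stable* if replacing $\mu$ by $\mu'$ multiplies the probability of any event by at most $e^{\gamma\|\mu-\mu'\|_1}$. Stability parameters add under adaptive composition. We use two lemmas, which are proved in Sections A.2 and A.3.

**Lemma A.1.** *There is $C_0=C_0(d,K)$ such that, for every fixed integer $r\ge2$, the set $U$ can be chosen in time $\mathrm{poly}(N)$ with the following property. For every nonempty $c\subset U$, the objects below can be computed in time $\mathrm{poly}(N)$ without the data.*

*(a) At most $\dim\mathcal P$ basis polynomials, bounded by $1$ on $c$. Every $p\in\mathcal P$ agrees on $c$ with a combination of them whose coefficients have absolute value at most $2\|p\|_c$.*

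*(b) A list $\Pi(c)$ of partitions of $c$. Each has at most $C_0r^d$ parts. Every $p\in\mathcal P$ crosses at most $C_0r^{d-1}$ of these parts, and $\operatorname{osc}_{c'}p\le r^{-1}\operatorname{osc}_cp$ on each part $c'$. For every measure $\mu$ with atoms at most $1$, some listed partition has all parts of mass at most $\max\{1,r^{-d}\mu(c)\}$.*

**Lemma A.2.** *Let $U$ be partitioned into leaves, and let $t\ge1$ be an integer. Let $\mathcal G$ be a nonempty finite family of functions $U\to[0,1]$, each supported on at most $t$ leaves. Let $\gamma,\beta\in(0,1/2]$, $M\ge1$ and $\Lambda_0=\log(2|U||\mathcal G|/\beta)$.*

*There is a $\gamma$-stable algorithm, running in time $\mathrm{poly}(|U|,|\mathcal G|)$, with the following guarantee. If $\mu$ has atoms at most $1$ and mass at most $M$ on each leaf, then with probability at least $1-\beta$ its output $\nu$ satisfies*
$$\max_{g\in\mathcal G}|\nu(g)-\mu(g)|=O\big(\sqrt t\,(M\Lambda_0^2+\Lambda_0^4/\gamma)\big).$$

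The $T=O(\log N)$ runs in step 4 use $\gamma=1/(6T)$, failure probability $\beta/(3T)$, and $M$ equal to a large constant times $\Lambda^2$.

#### A.1.1 Differential Privacy

In step 2, the scores at a cell $c$ change by at most $\|(\mu-\mu')|_c\|_1$. Cells of equal depth are disjoint. By the usual analysis of the exponential mechanism [22], each level is therefore $1/(6L)$-stable, and step 2 is $1/6$-stable.

Each point lies in $L+1$ cells, so step 3 is $1/6$-stable. Step 4 is $1/6$-stable by Lemma A.2. The later steps do not read the data. Neighboring databases satisfy $\|\mu-\mu'\|_1\le2\epsilon$, so the mechanism is $\epsilon$-differentially private.

#### A.1.2 Accuracy

**Estimation error.** There are $\mathrm{poly}(N)$ cells, candidate partitions and local queries. With probability $1-\beta/3$, step 2 gives
$$\mu(c')\le r^{-d}\mu(c)+O(L\Lambda)$$
for every cell $c$ and child $c'$. Since $Nr^{-dL}\le1$, every leaf then has mass at most $M$.

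Condition on such a tree. By Lemma A.1(a), the error on the pieces of $g$ is a combination of independent Laplace variables of scale $O(L)$. Its coefficient vector has Euclidean norm $O(V(g))$. By Bernstein's inequality and a union bound, this error is $O(\Lambda^2V(g))$ for all $g$ with probability $1-\beta/3$.

By Lemma A.2, with probability $1-\beta/3$ the error on the cut leaves is $O(\Lambda^5\sqrt{t(g)}\,\|g^\circ\|_\infty)$ for all $g$.

Hence, with probability $1-\beta$, the vector $\mu/N$ is feasible in step 6. In that case $|(\mu-Nw)(g)|\le2C_r\Lambda^5V(g)$ for every local query. The rest of the analysis is deterministic.

In this subsection, $X\lesssim Y$ means $X\le C'C^LY$. Here $C$ depends only on $d$ and $K$, while $C'$ may also depend on $r$. We have $C^L\le C\,N^{\log C/(d\log r)}$, which is $O(N^{\eta/2})$ for large $r$. Powers of $L$ are absorbed by this notation.

**Proposition A.3.** *Let $\xi$ be a signed measure on $U$ such that $\|\xi\|_1\le2N$ and $|\xi(g)|\le V(g)$ for all local queries. Then $|\xi(|f|)|\lesssim N^{1-\rho}$ for every $f\in C_1^K$.*

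*Proof.* Put $h_k=r^{-k}$, so that $s=h_L$. Since $N^{-1/d}/r\le s\le N^{-1/d}$, it suffices to prove
$$|\xi(|f|)|\lesssim B:=\max\Big\{1,\ s^{K-d},\ s^{-\frac{d-3}2-\frac{d-1}{2K}}\Big\}.$$

**Local errors.** Let $c$ have depth $k$, and put $h=h_k$. A local query at $c$ has at most $2(C_0r^{d-1})^j$ cut cells at depth $k+j$. Every piece other than $c$ is a child of a cut cell. So the number of pieces at depth $k+j$ is $\lesssim r^{j(d-1)}$. Since $|g|\le|p-p'|$, we get
$$\big|\xi\big((|p|-|p'|)\mathbf 1_c\big)\big|\lesssim\|p-p'\|_c\,(h/s)^{(d-1)/2}. \tag{2}$$
If neither polynomial crosses $c$, the left side is at most $\|p-p'\|_c$.

Now take $p'=0$. On a cut cell $c'$ of depth $k+j$ we have $\|p\|_{c'}\le\operatorname{osc}_{c'}p\le2r^{-j}\|p\|_c$. The same bound on $|p|$ holds on the children of $c'$. Thus $V(g)^2\lesssim\|p\|_c^2\sum_{j=0}^{L-k}r^{j(d-3)}$, which gives
$$|\xi(|p|\mathbf 1_c)|\lesssim\|p\|_c\max\{1,(h/s)^{(d-3)/2}\}. \tag{3}$$

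**Approximation error.** The coordinate functions belong to $\mathcal P$, so a cell $c$ of depth $k$ has $\ell_\infty$-diameter at most $2h_k$. Take the Taylor polynomial of $f$ of degree $K-1$ at a point of $c$ and round its coefficients. This gives $p_c\in\mathcal P_0$ with
$$\|f-p_c\|_c\le C_1h_k^K,\qquad C_1=C_1(d,K)\ge1 .$$
Let $p_c^-$ be the polynomial of the parent of $c$, with $p_c^-=0$ at the root. On $c$, both $p_c$ and $p_c^-$ are within $\tau_k:=C_1r^Kh_k^K$ of $f$.

Put $g_c=(|p_c|-|p_c^-|)\mathbf 1_c$. The sum $\sum_cg_c$ telescopes and is within $C_1s^K$ of $|f|$ on $U$. Therefore
$$|\xi(|f|)|\le2C_1Ns^K+\sum_c|\xi(g_c)|. \tag{4}$$
The first term is $\lesssim s^{K-d}\le B$.

**Cells away from the kink.** Call a cell $c$ of depth $k$ *active* if $\min_cf\le\tau_k$ and $\max_cf\ge-\tau_k$. If $c$ is not active, then neither $p_c$ nor $p_c^-$ crosses it, so $|\xi(g_c)|\le2\tau_k$. There are $\lesssim h_k^{-d}$ cells of depth $k$. The inactive ones therefore contribute $\lesssim h_k^{K-d}\le B$.

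**Cells near the kink.** Call a cell $c$ of depth $k$ *flat* if $\|f\|_c\le3\tau_k$. The root is flat. Give each active cell the *label* $j$, where $j$ is the depth of its deepest flat ancestor, possibly itself. Fix $j\le k$, and put $\ell=h_j$ and $h=h_k$. We claim that the active cells of depth $k$ and label $j$ satisfy
$$\#\{\text{such cells}\}\lesssim\ell^{-1}h^{-(d-1)},\qquad \|f\|_c\lesssim\ell^{K-1}h. \tag{5}$$

For the count, let $c'$ be an active cell of depth $i$ that is not flat, and let $p$ be the polynomial of its parent. On $c'$ we have
$$\min p\le2\tau_i,\qquad \max p\ge-2\tau_i,\qquad \max|p|>2\tau_i.$$
So $p-2\tau_i$ or $-p-2\tau_i$ crosses $c'$. Hence every cell has at most $2C_0r^{d-1}$ active children that are not flat. All ancestors of an active cell are active, because $\tau_i$ decreases with $i$. The count is therefore at most $(C_0r^d)^j(2C_0r^{d-1})^{k-j}$, which proves the first claim.

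For the second claim, let $c_j\supset\dots\supset c_k=c$ be the path from the flat ancestor. Write
$$f=p_{c_j}+\sum_{i=j+1}^k(p_{c_i}-p_{c_{i-1}})+(f-p_c).$$
The first polynomial is bounded by $4\tau_j$ on $c_j$, and the $i$th difference is bounded by $2\tau_i$ on $c_i$. The oscillation of a polynomial contracts by a factor $r$ at every level. Thus
$$\operatorname{osc}_cf\le\sum_{i=j}^k8\tau_i\,\frac{h}{h_i}+2\tau_k\lesssim\ell^{K-1}h .$$
Since $c$ is active, $\|f\|_c\le\tau_k+\operatorname{osc}_cf$. This proves (5).

**Putting it together.** By (5), both $\|p_c\|_c$ and $\|p_c^-\|_c$ are $\lesssim\ell^{K-1}h$. We may bound $\xi(g_c)$ either by (2), or by applying (3) to its two terms. Let $\Sigma$ be the total contribution of the active cells of depth $k$ and label $j$. Recall that $s\le h\le\ell\le1$.

If $d\le2$, then (3) and (5) give $\Sigma\lesssim\ell^{K-2}h^{2-d}\le\ell^{K-d}\le B$.

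If $d\ge3$, the two bounds together give
$$\Sigma\lesssim\ell^{-1}(hs)^{-(d-1)/2}\min\{h^K,\ \ell^{K-1}s\}.$$
Put $\theta=(d-1)/(2K)$. If $\theta>1$, the first term of the minimum and the inequalities $h,\ell\ge s$ give $\Sigma\lesssim s^{K-d}$.

If $\theta\le1$, bound the minimum by $(h^K)^\theta(\ell^{K-1}s)^{1-\theta}$. The powers of $h$ cancel, leaving
$$\Sigma\lesssim\ell^{(K-1)(1-\theta)-1}\,s^{-\frac{d-3}2-\theta}.$$
The right side is monotone in $\ell$. It equals $s^{K-d}$ at $\ell=s$ and $s^{-(d-3)/2-\theta}$ at $\ell=1$. Both values are at most $B$.

Summing over the $O(L^2)$ pairs $(j,k)$ in (4) proves the proposition. ∎

Apply the proposition to $\xi=(\mu-Nw)/(2C_r\Lambda^5)$ and divide by $N$. Passing from $D$ to $\mu/N$ changes the mean of $|f|$ by at most $d/N$. Step 7 changes it by at most $1/N$. So every query $|f|$ has error
$$O(N^{-\rho+\eta/2}\Lambda^5)=O\big(N^{-\rho+\eta}\log^5(1/\beta)\big).$$

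**General losses.** Every admissible $\varphi$ can be written as
$$\varphi(y)=a+by+\int_{-1}^1|y-u|\,d\sigma(u),$$
where $|a|\le2$, $|b|\le1$, and the measure $\sigma=\varphi''/2$ has mass at most $1$. We also have $f=|f+1|-|1|$, and $(f-u)/2\in C^K_1$ for $|u|\le1$. Hence the error on $\mathcal H_K$ is at most $7$ times the error on $\{|f|:f\in C_1^K\}$.

#### A.1.3 Running Time and Size of the Output

Steps 1–5 take polynomial time by the two lemmas. The linear program has polynomial size, and its constraint matrix is rational with polynomial bit length. The estimates and tolerances can be rounded to polynomially many bits at the cost of a constant factor in the tolerances. The output has $\lceil N\rceil|U|=O(N^{d+2})$ records. This proves Theorem 3.1. ∎

### A.2 Construction of the Partitions

We use three known facts.

* **Polynomial partitioning** [16, 17]. For a finitely supported measure on $\mathbb R^d$ and $j\ge1$, there are nonzero polynomials $G_1,\dots,G_j$ with $\deg G_i=O_d(2^{i/d})$ such that each set $\{\pm G_1>0,\dots,\pm G_j>0\}$ carries at most a $2^{-j}$ fraction of the mass. This is the iterated polynomial ham sandwich theorem.
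* **Counting components** [17, 18]. If $G\ne0$ has degree at most $\Delta\ge1$, then $\{G\ne0\}$ has $O_d(\Delta^d)$ connected components. The zero set of a nonzero $p\in\mathcal P$ meets $O_{d,K}(\Delta^{d-1})$ of them.
* **Computing components** [19]. For fixed $d$ and $\Delta$ and rational $G$, one can decide in polynomial time whether two rational points lie in the same component.

*Proof of Lemma A.1.* Let $\Delta=Cr$ for a large integer $C=C(d,K)$, and let $J=\binom{\Delta+d}{d}=O(r^d)$. We choose $U$ so that the evaluations at any $J$ or fewer of its points are linearly independent on polynomials of degree at most $\Delta$. A nonzero polynomial of this degree then has fewer than $J$ zeros in $U$.

Such a set can be built greedily. For each set of fewer than $J$ earlier points, take a nonzero polynomial of degree at most $\Delta$ that vanishes on it. The product of these polynomials has degree $\mathrm{poly}(N)$. It is therefore nonzero at some point of a rational grid of polynomial size inside the current bin. Add that point.

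(a) Let $v(x)$ be the vector of monomials of degree at most $K$. Consider the differences $v(y)-v(y')$ with $y,y'\in c$. Among them choose, by enumeration, a basis $e_i=v(y_i)-v(y_i')$, $1\le i\le m$, of their span that has maximum volume. Here $m<\dim\mathcal P$.

Fix $x_0\in c$. By Cramer's rule, $v(x)-v(x_0)=\sum_ia_i(x)e_i$ with $|a_i(x)|\le1$ for $x\in c$. Each $a_i$ extends to a polynomial in $\mathcal P$, which is nonconstant because $a_i(y_i)-a_i(y_i')=1$. For $p\in\mathcal P$ we have, on $c$,
$$p=p(x_0)+\sum_i\big(p(y_i)-p(y_i')\big)a_i . \tag{6}$$
Take $1,a_1,\dots,a_m$ as the basis polynomials.

(b) If $c$ is a single point, use the trivial partition. Otherwise put
$$G_0=\prod_{i\le m}\ \prod_{|l|\le mr}\Big(a_i-\frac l{mr}\Big),\qquad j=\lceil d\log_2r\rceil .$$
For each $i\le j$, list the sign patterns on $c$ of the nonzero polynomials obeying the degree bound for $G_i$. Keep one nonzero rational representative of each pattern. The patterns are faces of a hyperplane arrangement in fixed dimension, so this takes polynomial time.

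Each choice of representatives gives a nonzero polynomial $G=G_0G_1\cdots G_j$ of degree at most $\Delta$. Partition $c$ according to the components of $\{G\ne0\}$, and make each zero of $G$ in $c$ a singleton. These partitions form $\Pi(c)$.

Each partition has $O(r^d)$ parts. A part crossed by $p$ lies in a component that meets the zero set of $p$, so there are $O(r^{d-1})$ such parts. On each part, every $a_i$ varies by at most $1/(mr)$. Then (6) gives the oscillation bound.

Finally, the guarantee of polynomial partitioning for $\mu|_c$ depends only on the signs of $G_1,\dots,G_j$ on $c$. So in one listed partition, every part is a singleton or has mass at most $r^{-d}\mu(c)$. ∎

### A.3 Private Estimation on the Leaves

The next lemma is a variant of Zou's smoothing principle [11], which assumes a constant lower bound on $\Theta''$.

**Lemma A.4.** *Let $F=e^\Theta:\mathbb R\to(0,1]$ be smooth, with $\Theta''\ge-\kappa(\kappa+|\Theta'|)$ for some $\kappa>0$. Let $0<\pi\le1/2$. Let $Z$ be $\mathrm{Lap}(1/\kappa)$ with probability $\pi$ and $0$ otherwise. Then $x\mapsto\log\mathbb EF(x+Z)$ is $O(\kappa\log(1/\pi))$-Lipschitz.*

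*Proof.* Rescale so that $\kappa=1$. Let $G$ be the convolution of $F$ with the Laplace density, so that $|G'|\le G$. Let $H=(1-\pi)F+\pi G$. Fix $x$. By symmetry, assume $y:=\Theta'(x)\ge0$. Put $y_0=C\log(1/\pi)$ for a large absolute constant $C$.

If $y\le y_0$, then $|H'(x)|\le y_0H(x)$.

Suppose $y>y_0\ge6$. As long as $\Theta'\ge0$, the function $e^u(1+\Theta'(x+u))$ is nondecreasing in $u$. Hence $\Theta'\ge(1+y)/e-1\ge y/4$ on $[x,x+1]$. Integrating over $[x+\frac12,x+1]$ gives $G(x)\ge e^{y/8}F(x)/11$. By the choice of $y_0$, this implies $|F'(x)|=yF(x)\le\pi G(x)$. So $|H'(x)|\le2H(x)$. ∎

*Proof of Lemma A.2.* Choose large absolute constants $C$ and then $C'$, and put
$$I=\lfloor\log_2|U|\rfloor+1,\qquad \pi=\frac{\beta}{4|U|},\qquad \kappa=\frac\gamma{C\Lambda_0},\qquad \lambda=\frac\kappa{\sqrt{tI}},$$
$$W=C'(M\Lambda_0+\Lambda_0^3/\gamma),\qquad E=W\sqrt t .$$
Make two copies $v^+,v^-$ of $\mu$. Add an independent copy of $Z$ to each of their $2|U|$ coordinates.

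The algorithm has $I$ rounds. All leaves enter the first round, and the leaves retired in one round enter the next. At the start of a round, the entering leaves are *live* and have no charges, and $\nu$ is reset to $1/|U|$ at each of their points.

A *pass* performs the following test for every $g\in\mathcal G$ and every sign $\sigma$. Let $\bar g$ be the restriction of $g$ to the currently live leaves. Draw a bit $b$ with
$$\mathbb P(b=1)=\frac{e^z}{1+e^z},\qquad z=\lambda\big(\sigma\,(v^\sigma-\nu)(\bar g)-2E\big).$$
If $b=1$, multiply $\nu$ pointwise by $\exp(\sigma\bar g/(2\sqrt t))$, and charge every leaf that meets the support of $\bar g$. A leaf is *retired*, and ceases to be live, when it has $t$ charges.

The round ends after a pass in which every bit is zero, or after $|U|$ passes. The leaves that are still live then keep their values of $\nu$ permanently and take no part in later rounds.

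**Stability.** The output is determined by the sequence of bits. Fix a complete sequence, which also fixes every $\bar g$ and every intermediate $\nu$. Regard its log-probability $\Theta$ as a function of one coordinate $v^+(y)$. Only the tests with $\sigma=+$ depend on this coordinate. In the $i$th of them, $z$ has slope $a_i=\lambda\bar g_i(y)\in[0,\lambda]$. Writing $p_i=\mathbb P(b_i=1)$, we have
$$\Theta'=\sum_ia_i(b_i-p_i),\qquad \Theta''=-\sum_ia_i^2p_i(1-p_i)\ge-\lambda\Big(\sum_ia_ib_i-\Theta'\Big).$$
The leaf containing $y$ is charged at most $tI$ times, so $\sum_ia_ib_i\le\lambda tI$. Hence $\Theta''\ge-\kappa(\kappa+|\Theta'|)$. The same holds for $v^-(y)$ by reflection. Separate copies are used so that all slopes in one coordinate have the same sign.

Apply Lemma A.4 to one coordinate, with the noise in the others fixed. Averaging over that other noise preserves the Lipschitz bound on the logarithm. Changing the coordinates of both copies one at a time shows that the algorithm is $O(\kappa\log(1/\pi))$-stable. For large $C$ it is $\gamma$-stable.

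**Accuracy.** With probability at least $1-\beta/2$ we have $v^+=v^-=\mu$. In a given test, put $\Delta=\sigma(\mu-\nu)(\bar g)$. The probability of drawing $b=1$ when $\Delta\le E$, or $b=0$ when $\Delta\ge3E$, is at most $e^{-\lambda E}$. There are at most $2I|U||\mathcal G|$ tests, and $\lambda E=\kappa W/\sqrt I$ exceeds a large multiple of $\Lambda_0$. So with total probability at least $1-\beta$, there is no noise and no such draw. Assume this.

Consider a round that $q\ge1$ leaves enter. Summing over their points, define
$$\Phi=\sum_y\Big(\mu(y)\log\frac{\mu(y)}{\nu(y)}-\mu(y)+\nu(y)\Big)\ge0 .$$
Initially $\Phi\le q(M\log|U|+1)$. At an update we have $\Delta>E$ and $\nu(\bar g)\le tM+\Delta$. Since $e^u\le1+u+u^2$ for $|u|\le1$ and $\bar g^2\le\bar g$, the change in $\Phi$ is at most
$$-\frac{\Delta}{2\sqrt t}+\frac{tM+\Delta}{4t}\le-\frac{W-M}4\le-\frac W8 .$$
For large $C'$, the round therefore has at most $q/2$ updates.

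It follows that the round ends with a pass of zeros. On the leaves still live, every $g$ then has error at most $3E$. Each update makes at most $t$ charges, so at most $q/2$ leaves are retired. After $I$ rounds no leaf remains, and the total error is at most $3IE$. ∎

### A.4 Proof of the Lower Bound

Fix a mechanism as in Theorem 3.2. In this section, $\lesssim$, $\gtrsim$ and $\asymp$ hide only constants depending on $d$ and $K$.

**Lemma A.5.** *Let $x^0,\dots,x^J\in\mathcal X$ with $1\le J\le N$. There is a random pair $(z,w)$, with $z$ uniform on $\{\pm1\}^J$ and $w\in\{0,\pm1\}^J$, such that $\mathbb E\langle z,w\rangle\ge J/12$ and, in every outcome,*
$$\Big|\sum_{i=1}^Jw_i\big(F(x^i)-F(x^0)\big)\Big|\le4\alpha N\qquad\text{for all }F\in\mathcal H_K. \tag{7}$$

*Proof.* Let $k=\lfloor1/\epsilon\rfloor$. The database $D_z$ has $J$ blocks of $k$ records. Block $i$ is at $x^i$ if $z_i=1$ and at $x^0$ otherwise. All remaining records are at $x^0$.

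Run the mechanism on $D_z$. Let $\hat z$ be the first sign vector whose database agrees within $\alpha$ with the answers on a fixed countable dense subset of $\mathcal H_K$. If there is none, let $\hat z$ be a fixed vector.

By group privacy, $\hat z$ is $(1,e/10)$-private with respect to a change of one $z_i$. Hence
$$\mathbb P(\hat z_i\ne z_i)\ge\frac{1-e/10}{1+e}\ge\frac16 .$$
Put $w=(z-\hat z)/2$ if the mechanism is accurate, and $w=0$ otherwise. Then $\mathbb E\langle z,w\rangle\ge J/6-J/12$. In the accurate case, $D_z$ and $D_{\hat z}$ agree within $2\alpha$ on all of $\mathcal H_K$. This gives (7), since $n/k\le2N$. ∎

*Proof of Theorem 3.2.* The first two terms of (1) are known [5], and we recall the argument. Taking $J=1$ and a coordinate function in (7) gives $\alpha\gtrsim1/N$. Next, take the centers of $J\asymp N$ equal subcubes of $[0,1]^d$, and $x^0=(-1,\dots,-1)$. A sum of disjoint bumps with signs $z_i$ and height $\asymp N^{-K/d}$ lies in $C_1^K$. Applying (7) to it and taking expectations gives $\alpha\gtrsim N^{-K/d}$.

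It remains to prove the third term, for $d\ge3$ and large $N$.

**A profile made of kinks.** Put
$$\psi(y)=\sum_{j=0}^{d+2}(-1)^j\binom{d+2}j|y-j|,\qquad\Gamma(y)=\int\psi(u)\psi(u+y)\,du .$$
The function $\psi$ is a $d$th finite difference of a hat function. It is nonzero, supported on $[0,d+2]$, and orthogonal to polynomials of degree less than $d$. So $\Gamma$ is supported on $[-d-2,d+2]$, has the same orthogonality, and satisfies $\Gamma(0)>0$.

Write $x=(x',x_d)$. Let $v\in\mathbb R^{d-1}$ have independent coordinates with a fixed smooth density supported on $[-\frac1{8d},\frac1{8d}]$. Define $k(u)=\mathbb E\,\Gamma(u_d-\langle v,u'\rangle)$. We claim that
$$|k(u)|\lesssim\|u\|_\infty^{-d-1}\qquad\text{when }\|u\|_\infty\ge2(d+2). \tag{8}$$
If $\|u\|_\infty=|u_d|$, the argument of $\Gamma$ lies outside its support. Otherwise $\|u\|_\infty=|u_i|$ for some $i<d$. Given the other coordinates of $v$, the argument of $\Gamma$ then has a density whose $d$th derivative is $O(|u_i|^{-d-1})$. Expand this density at $0$ to degree $d-1$. The polynomial part integrates to zero against $\Gamma$, and the remainder gives (8).

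**The points.** Let $h=1/m$ for an integer $m$. Divide $[0,1]^{d-1}$ into cubes of side $h$, and let $Q$ run over the concentric cubes of side $h/2$. For each $Q$, choose a smooth bump $\zeta_Q$ that equals $1$ on $Q$, is supported inside the larger cube, and has $\|\zeta_Q\|_K\lesssim h^{-K}$.

By (8), we can fix a constant $A\ge2(d+2)$ such that
$$\sum_{u\in\mathbb Z^d\setminus\{0\}}|k(Au)|\le\Gamma(0)/24. \tag{9}$$
Put $s=c_1h^K$, where the constant $c_1>0$ is so small that $As\le h/4$ and $(d+2)s\|\zeta_Q\|_K\le1/8$.

Let $x^1,\dots,x^J$ be the points of $As\,\mathbb Z^d$ in the columns $Q\times[0,\frac14]$, and keep $x^0=(-1,\dots,-1)$. Then $J\asymp s^{-d}$. Choose the largest $m$ for which $J\le N$. This gives $J\asymp N$ and $s\asymp N^{-1/d}$. Take $(z,w)$ from Lemma A.5.

**The error on a typical patch.** Let $b$ be uniform on $[-\frac12,\frac12]$, and put $y(x)=x_d-\langle v,x'\rangle-b$. Consider the space of triples $(Q,v,b)$, with counting measure in $Q$ and the above distributions in $v$ and $b$. On this space define
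$$a_i=\mathbf 1[x^i\text{ lies over }Q]\;\psi\big(y(x^i)/s\big),\qquad S_z=\sum_iz_ia_i,\qquad S_w=\sum_iw_ia_i .$$
The interval for $b$ contains all values at which $\psi(y(x^i)/s)$ is nonzero. Integrating first in $b$ gives
$$\langle a_i,a_j\rangle=s\,k\big((x^j-x^i)/s\big)$$
for points in the same column. For points in different columns the inner product is zero. Therefore (9) yields
$$\mathbb E\langle S_z,S_w\rangle\ge s\Gamma(0)\Big(\frac J{12}-\frac J{24}\Big)\gtrsim sJ,\qquad\|S_w\|_2^2\lesssim sJ .$$

Put $P=(h/s)^{d-1}$. A column contains $O(P)$ vertical lattice lines. For fixed $(Q,v,b)$, each of them has $O(1)$ points with $a_i\ne0$. So $\sum_ia_i^2\lesssim P$ everywhere. Since the signs $z_i$ are independent,
$$\mathbb E\|S_z\|_4^4\le3\int\Big(\sum_ia_i^2\Big)^2\lesssim PsJ .$$
Hölder's inequality with exponents $4,4,2$ gives
$$\mathbb E\langle S_z,S_w\rangle\le\big(\mathbb E\|S_z\|_4^4\big)^{1/4}\big(\mathbb E\|S_w\|_2^2\big)^{1/4}\big(\mathbb E\|S_w\|_1\big)^{1/2}.$$
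We conclude that
$$\mathbb E\|S_w\|_1\gtrsim sJ/\sqrt P. \tag{10}$$

**Collecting the patches in one query.** Fix $w$, $v$, $b$ and $0\le j\le d+2$. Put
$$Y_{Q,j}=\sum_{x^i\text{ over }Q}w_i\big(|y(x^i)-js|-|y(x^i)|\big).$$
For a set $\mathcal Q$ of cubes, define
$$F_{\mathcal Q}(x)=\frac12\Big|x_d-\langle v,x'\rangle-b-js\sum_{Q\in\mathcal Q}\zeta_Q(x')\Big| .$$
By the choice of $c_1$, this is a regression loss in $\mathcal H_K$. Its value at $x^0$ does not depend on $\mathcal Q$. Applying (7) to $F_{\mathcal Q}$ and $F_\emptyset$ gives $|\sum_{Q\in\mathcal Q}Y_{Q,j}|\le16\alpha N$. Taking the positive and the negative terms separately, we obtain $\sum_Q|Y_{Q,j}|\le32\alpha N$.

The coefficients in $\psi$ sum to zero, so
$$s\,S_w(Q,v,b)=\sum_j(-1)^j\binom{d+2}jY_{Q,j}.$$
Hence $s\|S_w\|_1\lesssim\alpha N$ in every outcome. Together with (10), this gives
$$\alpha\gtrsim\frac{s^2}{\sqrt P}\asymp s^{\frac{d+3}2-\frac{d-1}{2K}}\asymp N^{-\frac{d+3}{2d}+\frac{d-1}{2dK}} .$$
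This proves Theorem 3.2. ∎

### A.5 Proof of the Generalization to Rectangles

Order $\mathcal A$ and form its dyadic intervals, in $b=\lceil\log_2|\mathcal A|\rceil+1$ levels. Call a product of $d$ such intervals a *box*. There are $\mathrm{poly}(n)$ boxes, and each grid point lies in at most $b^d$ of them. On the grid, every rectangle is a disjoint union of at most $(2b)^d$ boxes.

Put $\epsilon'=\epsilon/b^d$ and $N'=\epsilon'n$. If $N'<2$, the claimed bound is trivial. Otherwise, for every box $R$, run steps 2–5 with parameter $N'$ on
$$\mu_R=\epsilon'\sum_{x\in D\cap R}u_x ,$$
dividing $\beta$ equally among the boxes. The analysis of these steps needs only that the mass is at most $N'$ and the atoms are at most $1$. Each run is $1/2$-stable, and neighbors satisfy $\sum_R\|\mu_R-\mu_R'\|_1\le2\epsilon$. The joint release is therefore $\epsilon$-differentially private.

Now solve one linear program for a probability vector $w$ on $\mathcal A^d$. For every box $R$, require the measure $N'\sum_{x\in R}w_xu_x$ to match the estimates of run $R$ within the tolerances of step 6. If there is no solution, take any $w$. With probability $1-\beta$, the empirical distribution of $D$ is feasible.

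In that case, the argument of Section A.1.2 shows that every solution has error $O((N')^{-\rho+\eta}\log^5(n/\beta))$ on $\mathbf 1_RF$, for all boxes $R$ and all $F\in\mathcal H_K$. We have $(N')^{-\rho+\eta}\le b^dN^{-\rho+\eta}$, so summing over at most $(2b)^d$ boxes gives the stated accuracy. Rounding $w$ to multiples of $1/(n|\mathcal A|^d)$ produces the database and adds $O(1/n)$ to the error. This proves Theorem 3.3. ∎
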